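# Optimal Operation Counts for the Sensitivity Derivatives of a Quantity of Interest in PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much linear algebra is needed to differentiate the optimal value and a quantity of interest of a PDE-constrained optimization problem with respect to $d$ parameters. The problems are smooth, have no control constraints or a locally constant active set, and have a reduced Hessian with spectrum in $[1,\kappa]$. An algorithm may solve $s$ linear-quadratic problems exactly. In addition, it may multiply by the reduced Hessian and evaluate other derivatives of the data. For every fixed finite list of sensitivity derivatives, of any order, a deterministic algorithm needs in the worst case $\mu_s\,\ell(\varepsilon)+O(\log\log(1/\varepsilon))$ additional operations to reach an error $\varepsilon\to0$. Here $\ell(\varepsilon)$ is the iteration count of the conjugate gradient method, and $\mu_s$ is an explicit multiple of $1/2$ defined by a pair of polynomial ideals. The same holds for randomized algorithms if $s=0$ or if the list is closed under lowering the order. It follows that the counts of Griesse and Vexler, $d$ solves for the Hessian of the optimal value and $d+1$ for that of a quantity of interest, are optimal. If all systems are solved iteratively, the first count can be halved, while the second admits no improvement to leading order, even if only the trace is wanted.

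**Key words.** sensitivity analysis, PDE-constrained optimization, quantity of interest, lower bounds, matrix-vector complexity

**AMS subject classifications.** 49K40, 90C31, 65F10, 68Q17

## 1. Introduction

This paper concerns the cost of sensitivity analysis for a PDE-constrained optimization problem that depends on a parameter $p\in\mathbb R^d$. Let $j(p)$ be the optimal value and $i(p)$ a quantity of interest evaluated at the solution. Griesse and Vexler [9, Table 3.1] measure the cost by the number of auxiliary linear-quadratic problems. They obtain the gradient and the Hessian of $j$ from $0$ and $d$ such problems. With a duality argument, they obtain those of $i$ from $1$ and $d+1$ problems. We ask how far these numbers can be lowered.

The question has two parts. A different algorithm might need fewer linear-quadratic problems, for instance by combining right-hand sides or by randomization. Moreover, in [9] each of these problems is solved by the conjugate gradient (CG) method. The work thus consists of products with the reduced Hessian, each requiring a tangent and an adjoint PDE solve. Products might be saved by sharing information between the systems or by stopping early.

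Our main contribution answers both parts, for derivatives of every order and in the worst case over the smooth problems of Assumption 2.1. With a list of derivatives we associate numbers $\mu_s$, $s=0,1,\dots$. If $s$ exact solves are allowed, then work equal to $\mu_s$ full CG runs suffices (Theorem 3.1). To leading order as $\varepsilon\to0$, this work is necessary for every deterministic algorithm (Theorem 3.8). It is also necessary for every randomized algorithm if $s=0$ or the list is closed under lowering the order, and in all examples of section 4 (Theorem 3.2).

Table 1.1 shows the first cases. In it, $N$ is the least $s$ with $\mu_s=0$, that is, the least number of solves that makes iteration unnecessary.

**Table 1.1.** *Optimal number $N$ of exact solves, and optimal work $\mu_0$ without exact solves in units of one CG run, for all partial derivatives of a given order.*

| Order | $j$: $N$ | $j$: $\mu_0$ | $i$: $N=\mu_0$ |
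|---|---|---|---|
| 1 | $0$ | $0$ | $1$ |
| 2 | $d$ | $d/2$ | $d+1$ |
| 3 | $d$ | $d$ | $2d+1$ |
| 4 | $d(d+3)/2$ | $d(d+5)/4$ | $(d^2+5d+2)/2$ |

All four counts of [9] are therefore optimal. The two Hessians are almost equally expensive in terms of exact solves, but in terms of products the Hessian of $i$ costs $2+2/d$ times as much as that of $j$.

The results are asymptotic, with $d$, the order and $\kappa$ fixed, and they refer to exact arithmetic. They do not exclude savings at moderate accuracy or for problems with special structure.

Several lines of earlier work are relevant. The upper bounds on $N$ in Table 1.1 are instances of Wigner's $2n+1$ rule (see [8]) and of its refinements in molecular response theory [12]. The quadratic dependence of a variational expression on inexact solutions is also well known [16, 17]. Our algorithm organizes these ideas by means of ideals. Counts of PDE solves for a particular sensitivity algorithm are given in [10]. We are not aware of published matching lower bounds for such counts.

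For a single positive definite system, the deterministic lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ is classical [15]. Dereziński, Epperly, and Meyer [6], building on [4], prove a bound of $\frac{1-\eta}{4}\sqrt\kappa\log(1/\varepsilon)$ products for randomized algorithms; see also [3] for recent work on matrix-vector complexity. We need a bound with the exact constant, for arbitrary linear combinations of the entries of a compressed inverse, and in the presence of exact solves. The use of a Wishart matrix whose unexplored part is again Wishart is due to Braverman, Hazan, Simchowitz, and Woodworth [2]. A version for rectangular Gaussian factors appears in [18].

On the algebraic side, $2\mu_0$ is a noncommutative rank in the description of Fortin and Reutenauer [7]. The lattice argument in Lemma 2.3 is familiar from that theory [13], and a relation between isotropic subspaces and independent sets, similar to Lemma 4.1, is studied in [1].

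**Problem setting.** As in [9], we consider the problem

$$\text{minimize } J(u,p)+\frac\alpha2\|q-\bar q\|^2\quad\text{subject to}\quad a(u,q,p)=0\ \text{ in }\mathcal V'. \tag{1.1}$$

The state $u$ and the control $q$ belong to Hilbert spaces $\mathcal V$ and $\mathcal Q$. We admit $m\ge0$ quantities of interest $I_1,\dots,I_m$. Control constraints are discussed in Remark 3.9.

Let $u=S(q,p)$ solve the state equation. We introduce auxiliary parameters $t\in\mathbb R^m$, write $\theta=(p,t)$, and set

$$F(q,\theta)=J(S(q,p),p)+\frac\alpha2\|q-\bar q\|^2+\sum_{h=1}^m t_h\,I_h(S(q,p),q,p).$$

After a translation, the reference parameter and the reference control are zero. Let $\varphi(\theta)$ be the local minimal value of $F(\cdot,\theta)$. By stationarity, the reduced cost functional and the reduced quantities of interest are

$$j(p)=\varphi(p,0),\qquad i_h(p)=\partial_{t_h}\varphi(p,0).$$

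Hence every sensitivity derivative is a derivative of $\varphi$ of order at most one in $t$.

Section 2 specifies the admissible algorithms and defines $\mu_s$. Section 3 contains the upper and lower bounds. In section 4 we evaluate $\mu_s$ for three families of examples.

## 2. Algorithms and requests

We fix integers $d,k\ge1$ and $m\ge0$ and numbers $\kappa>1$ and $\beta>0$. Here $k$ bounds the order of differentiation in $p$. Let $\mathcal K$ be the class of problems that satisfy the following assumption.

**Assumption 2.1.**

1. *Near the reference point, $a$, $J$ and $I_1,\dots,I_m$ are smooth, and $a'_u$ is an isomorphism.*
2. *$F'_q(0)=0$, and the reduced Hessian $H=F''_{qq}(0)$ satisfies $\mathrm{id}\preceq H\preceq\kappa\,\mathrm{id}$.*
3. *All other partial derivatives of $F$ at $0$ of order at most $k+2$ have norm at most $\beta$.*

An algorithm obtains information about the problem through two kinds of operations.

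- A *solve* returns $H^{-1}r$ for a chosen $r\in\mathcal Q$. This is one linear-quadratic problem in the sense of [9].
- An *evaluation* returns a partial derivative of $F$ at $0$ applied to chosen directions, with at most one $q$-argument left open. An evaluation of $H$ is called a *product*.

An evaluation can be carried out with a bounded number of tangent and adjoint PDE solves. All other computation is free. The choice of each operation, and the output, may be arbitrary measurable functions of the previous answers and, for a randomized algorithm, of a random seed. We put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\rho)},\qquad \ell_-(\varepsilon)=\frac{\log(1/\varepsilon)-3\log\log(1/\varepsilon)}{\log(1/\rho)}.$$

Next we describe what is to be computed. Let $R$ be the algebra of real polynomials in $\theta$, modulo the monomials of degree greater than $k$ in $p$ or greater than one in $t$. We identify a smooth function of $\theta$ with its Taylor series in $R$. The nonconstant monomials $f_1,\dots,f_n$ of $R$ span an ideal $\mathfrak m$ with $\mathfrak m^{k+2}=0$. For a subspace $X\subset\mathfrak m$ we write $\operatorname{cod}X=n-\dim X$.

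A *request* is a finite set $\Lambda$ of linear functionals on $R$. The task is to approximate the numbers $\lambda(\varphi)$, $\lambda\in\Lambda$, and the *error* is the largest absolute deviation. The *closure* $\bar\Lambda$ consists of the functionals $\lambda(g\,\cdot)$, where $\lambda\in\Lambda$ and $g$ is a monomial, possibly $1$. For a list of partial derivatives, the closure adds, up to constant factors, those obtained by omitting differentiations. We call $\Lambda$ *closed* if $\bar\Lambda\subset\operatorname{span}\Lambda$.

**Definition 2.2.** *A pair of subspaces $X\subset Y\subset\mathfrak m$ is admissible for $\Lambda$ if $\lambda(xy)=0$ for all $\lambda\in\Lambda$, $x\in X$, $y\in Y$. We set*

$$\mu_s(\Lambda)=\min_{(X,Y)\text{ admissible}}\frac{(\operatorname{cod}X-s)_++(\operatorname{cod}Y-s)_+}{2},\qquad N(\Lambda)=\min_{(X,X)\text{ admissible}}\operatorname{cod}X .$$

**Lemma 2.3.**

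(a) *We have $\mu_s(\Lambda)\le\mu_s(\bar\Lambda)$, and the minimum defining $\mu_s(\bar\Lambda)$ is attained by a pair of ideals.*

(b) *Equality holds in* (a) *if $\Lambda$ is closed or $s=0$.*

(c) *For every request,*

$$\max\{\mu_0-s,\ (N-s)/2,\ 0\}\le\mu_s\le(N-s)_+ .$$

*In particular, $\mu_s=0$ if and only if $s\ge N$.*

*Proof.* The inequality in (a) follows from $\Lambda\subset\bar\Lambda$. If $(X,Y)$ is admissible for $\bar\Lambda$, so is the pair of ideals generated by $X$ and $Y$, and the codimensions do not increase. Note also that a pair of ideals is admissible for $\Lambda$ if and only if it is admissible for $\bar\Lambda$.

Statement (b) is clear for closed requests. For $s=0$, consider all pairs of subspaces of $\mathfrak m$, nested or not, whose products are annihilated by $\Lambda$. Call such a pair *optimal* if the sum of its dimensions is maximal. If $(X,Y)$ and $(X',Y')$ are optimal, then the products of $(X\cap X',Y+Y')$ and of $(X+X',Y\cap Y')$ are annihilated as well. The dimension formula shows that both pairs are optimal.

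Choose an optimal pair $(X,Y)$ with $\dim X$ minimal. Then $X\subset X'$ and $Y'\subset Y$ for every optimal pair $(X',Y')$. Applied to $(Y,X)$, this gives $X\subset Y$. Applied to $((1+g)X,(1+g)^{-1}Y)$ with $g\in\mathfrak m$, it gives $(1+g)X=X$ and $(1+g)Y=Y$. Thus $X$ and $Y$ are ideals, and $\mu_0(\bar\Lambda)\le\mu_0(\Lambda)$.

The lower bounds in (c) follow from $(x-s)_+\ge x-s$ and from the fact that $(X,X)$ is admissible whenever $(X,Y)$ is. For the upper bound, take $Y=X$. ∎

## 3. Complexity analysis

We first explain the mechanism on a model problem. Sections 3.2 to 3.4 then give the algorithm and the two lower bounds. Constants denoted by $c,c_0,c_1,\dots$ are positive and depend only on $d,k,m,\kappa,\beta,s$ and $\Lambda$.

### 3.1. Outline of ideas

Let $x_1,x_2$ approximate $H^{-1}r_1,H^{-1}r_2$ with errors $e_1,e_2$. Then

$$(r_1,x_2)+(r_2,x_1)-(x_1,Hx_2)=(r_1,H^{-1}r_2)-(e_1,He_2).$$

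To obtain $(r_1,H^{-1}r_2)$ with error $\varepsilon$, one may solve one system to accuracy $\varepsilon$ and ignore the other. One may also solve both to accuracy $\sqrt\varepsilon$.

In general there is one system for each basis element of $\mathfrak m$. An admissible pair tells us to ignore the systems belonging to $X$, to solve those in $Y/X$ to accuracy $\sqrt\varepsilon$, and to solve the others to accuracy $\varepsilon$. Because $X$ and $Y$ are ideals, the larger errors do not contaminate the right-hand sides of the more accurate systems.

For the lower bound we draw $H$ at random. At any time, the unknown part of the answer has the same form as the original problem, with a new $n$-column matrix of right-hand sides. A product shrinks the volume spanned by these columns by a factor no smaller than about $\rho$. A solve removes at most one dimension. Finally, König's matching theorem shows that the remaining volume must be at most of order $\varepsilon^{\mu_s}$ before the answer can be accurate.

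### 3.2. The upper bound

In this subsection we replace $F$ by its Taylor polynomial of degree $k+2$ and extend it multilinearly over $R$. For $q\in\mathcal Q\otimes\mathfrak m$ we then have $F(q)\in R$ and

$$\nabla F(q)=Hq+\Psi(q)\in\mathcal Q\otimes\mathfrak m .$$

The Taylor series $q^*$ of the optimal control satisfies $\nabla F(q^*)=0$ and $F(q^*)=\varphi$, since $\mathfrak m^{k+2}=0$.

Let $X\subset Y$ be ideals attaining $\mu_s(\bar\Lambda)$, and put $n_X=\operatorname{cod}X$ and $n_Y=\operatorname{cod}Y$. We refine $\mathfrak m\supset Y\supset X\supset0$ to a maximal chain of ideals $\mathfrak m=\mathfrak m_0\supset\dots\supset\mathfrak m_n=0$. As $\mathfrak m$ is nilpotent, consecutive quotients are one-dimensional and $\mathfrak m\,\mathfrak m_{l-1}\subset\mathfrak m_l$. Choose $g_l\in\mathfrak m_{l-1}\setminus\mathfrak m_l$ and write $q=\sum_l q_lg_l$.

Each term of $\Psi$ that contains $q$ contains a further factor $q$ or $\theta$. A change of $q$ by an element of $\mathcal Q\otimes\mathfrak m_{l-1}$ therefore changes $\Psi(q)$ by an element of $\mathcal Q\otimes\mathfrak m_l$. Consequently, the equation for $q^*$ is triangular:

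$$Hq_l^*=-\Psi_l(q^*_1,\dots,q^*_{l-1}),\qquad l=1,\dots,n. \tag{3.1}$$

> **Algorithm 3.1.** *Evaluation of a request with tolerance $\delta\in(0,1)$.*
>
> 1. For $l=1,\dots,n_X$, determine $\tilde q_l$ from $H\tilde q_l=-\Psi_l(\tilde q_1,\dots,\tilde q_{l-1})$
>    - by a solve if $l\le s$,
>    - by $\lceil\ell(\delta)\rceil$ CG steps, starting from zero, if $s<l\le n_Y$,
>    - by $\lceil\ell(\delta)/2\rceil$ CG steps, starting from zero, otherwise.
> 2. Set $\tilde q_l=0$ for $l>n_X$.
> 3. Return $\lambda(F(\tilde q))$ for $\lambda\in\Lambda$.

**Theorem 3.1.** *Let $0<\varepsilon<1$. For a suitable $\delta$, Algorithm 3.1 has error at most $\varepsilon$ on every problem in $\mathcal K$. It uses at most $s$ solves, $\mu_s(\bar\Lambda)\ell(\varepsilon)+c$ products, and $c$ other evaluations. If $s\ge N(\bar\Lambda)$, its result is exact.*

*Proof.* After $r$ steps, the relative error of CG in the norm of $\mathcal Q$ is at most $2\sqrt\kappa\rho^r$. The maps $\Psi_l$ are polynomials with coefficients bounded uniformly over $\mathcal K$, and $\|H^{-1}\|\le1$. Induction in (3.1) shows that $q^*$ and $\tilde q$ are uniformly bounded and that $e=\tilde q-q^*$ satisfies

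$$\|e_l\|\le c\,\delta\quad(l\le n_Y),\qquad \|e_l\|\le c\sqrt\delta\quad(l\le n_X),\qquad \|e_l\|\le c\quad(l\le n).$$

Since $\nabla F(q^*)=0$, Taylor's formula gives

$$F(\tilde q)-\varphi=\sum_{l,l'}g_lg_{l'}\,\omega_{ll'},\qquad \omega_{ll'}\in R,\quad\|\omega_{ll'}\|\le c\|e_l\|\|e_{l'}\| .$$

If one index exceeds $n_X$ and the other exceeds $n_Y$, the term is annihilated by $\Lambda$. In every other term, either one index is at most $n_Y$ or both are at most $n_X$. The error is therefore at most $c_1\delta$ with some $c_1\ge1$, and we choose $\delta=\varepsilon/c_1$.

Forming the right-hand sides and $F(\tilde q)$ takes a bounded number of evaluations. The number of CG steps is at most

$$\Big[(n_Y-s)_++\tfrac12\big(n_X-\max\{n_Y,s\}\big)_+\Big]\ell(\delta)+n=\mu_s(\bar\Lambda)\ell(\delta)+n .$$

If $s\ge N(\bar\Lambda)$, then $\mu_s(\bar\Lambda)=0$ and $n_X\le s$. Hence $e_l=0$ for $l\le n_X$, and all remaining terms are annihilated. ∎

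### 3.3. The lower bound for randomized algorithms

**Theorem 3.2.** *Let $\mu=\mu_s(\Lambda)>0$. There is a function $\eta$ with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$ such that the following holds for all small $\varepsilon$. Suppose a randomized algorithm uses at most $s$ solves and at most $\mu\,\ell_-(\varepsilon)$ products, with no limit on other evaluations. Then there is a problem in $\mathcal K$ on which the probability of an error at most $\varepsilon$ does not exceed $\eta(\varepsilon)$. This problem can be chosen as a convex linear-quadratic control problem for the Poisson equation, with quantities of interest that are linear in the state.*

We begin with the test problems. Let $\Omega$ be a bounded domain, $\mathcal V=H^1_0(\Omega)$, $\mathcal Q=L^2(\Omega)$, $\alpha=1$ and $\bar q=0$. The state equation is $-\Delta u=q$. For $D\ge n$, choose $L^2$-orthonormal functions $\psi_1,\dots,\psi_D\in C_c^\infty(\Omega)$ and set $\xi(u)=((\nabla u,\nabla\psi_l))_{l\le D}$. For a solution of the state equation, $\xi(u)_l=(q,\psi_l)$.

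Let $C\in\mathbb R^{D\times n}$ consist of the first $n$ columns of the identity, and let $f=(f_1,\dots,f_n)^\top$. For a symmetric matrix $H_D$, define $J$ and the $I_h$ by

$$J+\sum_h t_hI_h=\tfrac12\,\xi(u)^\top(H_D-\mathrm{id})\,\xi(u)-\gamma\,\xi(u)^\top Cf(\theta). \tag{3.2}$$

This is possible because the right-hand side is affine in $t$. The reduced Hessian acts as $H_D$ on the span of the $\psi_l$ and as the identity on its complement. For a sufficiently small constant $\gamma>0$, independent of $D$, the problem belongs to $\mathcal K$ whenever $\mathrm{id}\preceq H_D\preceq\kappa\,\mathrm{id}$.

We have $\varphi=-\frac{\gamma^2}2f^\top C^\top H_D^{-1}Cf$. Thus

$$\lambda(\varphi)=-\frac{\gamma^2}{2}\operatorname{tr}\big(A_\lambda C^\top H_D^{-1}C\big),\qquad A_\lambda=\big(\lambda(f_lf_{l'})\big)_{l,l'\le n}. \tag{3.3}$$

All data except $H_D$ are disclosed to the algorithm. Its only informative operations are then products and solves with $H_D$.

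*Remark 3.3.* Theorem 3.2 also covers the full optimality system used in [9]. For (3.2), with $A=-\Delta$, this system reads

$$J''_{uu}\delta u-A\delta z=r_u,\qquad \delta q+\delta z=r_q,\qquad \delta q-A\delta u=r_z .$$

Testing the first equation with $A^{-1}\psi_l$ and using the other two gives

$$(H_D\,\xi(\delta u))_l=\langle r_u,A^{-1}\psi_l\rangle+\langle r_q-r_z,\psi_l\rangle .$$

One solve with $H_D$ therefore yields $J''_{uu}\delta u$, and hence $\delta z$, $\delta q$ and $\delta u$. Multiplication by the system operator requires one product. Solving (1.1) anew at any parameter value is also one solve, so finite differences and interpolation are covered as well.

Let $\mathcal W(D,\nu)$, $\nu\ge D$, denote the law of $G^\top G$, where $G$ is a $\nu\times D$ matrix of independent standard normal entries. It is invariant under orthogonal conjugation, and its density is proportional to $\det(W)^{(\nu-D-1)/2}e^{-\operatorname{tr}W/2}$. We use three standard facts about $W\sim\mathcal W(D,\nu)$.

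- **(W1)** Write $W=\begin{pmatrix}w&h^\top\\h&W_2\end{pmatrix}$. Then $w\sim\chi^2_\nu$, $h/\sqrt w\sim\mathcal N(0,\mathrm{id})$ and $W_2-hh^\top/w\sim\mathcal W(D-1,\nu-1)$ are independent [14, Theorem 3.2.10].
- **(W2)** If $P$ has $n$ orthonormal columns, then $(P^\top W^{-1}P)^{-1}\sim\mathcal W(n,\nu-D+n)$ [14, Theorem 3.2.11].
- **(W3)** With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt D+x$ of $\sqrt\nu$ [5, Theorem II.13].

The next lemma describes what an algorithm knows about $W$. The *history* is an increasing collection of revealed random variables that determines all answers given so far.

**Lemma 3.4.** *Let a deterministic algorithm make $M'$ products and $s'$ solves with $W\sim\mathcal W(D,\nu)$, where $M'+s'<D$. One can define the history so that it determines an invertible matrix $T$ and a positive diagonal matrix $\Sigma$ of order $M'+s'$ with*

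$$W=T^\top\operatorname{diag}(\Sigma,W_*)\,T. \tag{3.4}$$

*Call the last $D-M'-s'$ rows of a matrix or vector its tail, and let $C_*$ be the tail of $T^{-\top}C$. Then the following statements hold.*

(a) *Given the history, $W_*\sim\mathcal W(D-M'-s',\nu-M'+s')$.*

(b) *The tails of $Tv$ and $T^{-\top}r$ vanish for all previous products $Wv$ and solves $W^{-1}r$.*

(c) *The history determines $C^\top W^{-1}C-C_*^\top W_*^{-1}C_*$.*

(d) *In the next step, $C_*$ is first multiplied from the left by an orthogonal matrix determined by the history. Let $z^\top$ be the first row of the result and $C_2$ the remaining rows. After a product, the new $C_*$ is $C_2-\zeta z^\top$. Given the history, $\zeta$ is here a standard normal vector divided by the square root of an independent $\chi^2_{\nu-M'+s'}$ variable. After a solve, the new $C_*$ is $EC_2$ with a symmetric matrix $E\succeq\mathrm{id}$.*

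*Proof.* We use induction, starting from $T=\mathrm{id}$. Statement (c) follows by inverting (3.4). By (3.4), a product $Wv$ is determined by the product of $W_*$ with the tail of $Tv$. A solve $W^{-1}r$ is determined by the solve of $W_*$ with the tail of $T^{-\top}r$. After an orthogonal transformation, the tail in question is a multiple of the first unit vector $e_1$. Partition $W_*$ as in (W1), and let $D_*,\nu_*$ be its current parameters.

For a product, we reveal $(w,h)$ and put $\zeta=h/w$. Then

$$W_*=L^\top\operatorname{diag}(w,W_2-hh^\top/w)L,\qquad L=\begin{pmatrix}1&\zeta^\top\\0&\mathrm{id}\end{pmatrix}.$$

We absorb $L$ into $T$. Statement (a) follows from (W1), statement (b) from $Le_1=e_1$, and statement (d) from the form of $L^{-\top}$.

For a solve, we reveal $y=W_2^{-1}h$ and $w'=w-h^\top y$. These determine $W_*^{-1}e_1=(1,-y^\top)^\top/w'$, and

$$W_*=L^\top\operatorname{diag}(w',W_2)L,\qquad L=\begin{pmatrix}1&0\\y&\mathrm{id}\end{pmatrix}.$$

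Put $E=(\mathrm{id}+yy^\top)^{1/2}$. We have $\det W_*=w'\det W_2$ and $\operatorname{tr}W_*=w'+\operatorname{tr}(EW_2E)$. The map $(w',y,W_2)\mapsto(w,h,W_2)$ has Jacobian $\det W_2$. The conditional density of $W_2$ is therefore proportional to

$$\det(W_2)^{(\nu_*-D_*+1)/2}\,e^{-\operatorname{tr}(EW_2E)/2}.$$

Thus $EW_2E\sim\mathcal W(D_*-1,\nu_*+1)$ conditionally on the new history. We take this matrix as the new $W_*$ and absorb $\operatorname{diag}(1,E^{-1})L$ into $T$. Statements (b) and (d) follow from $L^{-\top}=\begin{pmatrix}1&-y^\top\\0&\mathrm{id}\end{pmatrix}$. In both cases, tails that were zero remain zero. ∎

To measure progress, let $B$ be a matrix with $n$ columns and singular values $\sigma_1\ge\dots\ge\sigma_n$. We put

$$\Phi_r(B)=\prod_{l=1}^r\min\{1,\sigma_l(B)\},\qquad 0\le r\le n.$$

For a large integer $K$ we choose

$$D=K^4,\qquad \nu=\Big\lceil\frac{D}{\rho^2(1-1/K)^2}\Big\rceil,\qquad W\sim\mathcal W(D,\nu),\qquad H_D=\frac{W}{\nu(1-\rho)^2}. \tag{3.5}$$

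We apply (W3) with $x=\rho\sqrt\nu/(2K)\ge K/2$ and use $\kappa=(1+\rho)^2/(1-\rho)^2$. With probability tending to one as $K\to\infty$, this gives

$$\mathrm{id}\preceq H_D\preceq\kappa\Big(1-\frac{\rho}{4K}\Big)\mathrm{id}. \tag{3.6}$$

**Lemma 3.5.** *Let $s<n$ and $M+s\le K$. After $M$ products and $s$ solves, in any adaptive order,*

$$\Phi_{n-s}(C_*)\ge16^{-(n+1)}\rho^M$$

*holds with probability $1-O(1/K)$, uniformly over all algorithms.*

*Proof.* We need three properties of $\Phi_r$; see [11, Chapter 3] for the singular value inequalities.

(i) If $\|B'x\|\ge\tau\|Bx\|$ for all $x$, with $0<\tau\le1$, then $\Phi_r(B')\ge\tau^r\Phi_r(B)$. This follows from the min-max principle.

(ii) If $B'$ arises from $B$ by deleting a row, then $\Phi_{r-1}(B')\ge\Phi_r(B)$. This follows from $\sigma_l(B')\ge\sigma_{l+1}(B)$.

(iii) If $B'$ arises from $B$ by multiplying a row by $\tau\in(0,1]$, then $\Phi_r(B')\ge\tau\Phi_r(B)$. To see this, we may assume $\sigma_r(B)>0$. Horn's product inequality gives $\prod_{l\le r}\sigma_l(B')\ge\tau\prod_{l\le r}\sigma_l(B)$. Since $\sigma_l(B')\le\sigma_l(B)$, truncation at one can only increase the ratios $\sigma_l(B')/\sigma_l(B)$.

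Initially $\Phi_n(C)=1$. By (i) and (ii), a solve lowers the index $r$ by one without decreasing the value.

Consider a product. Let $\Pi$ be the orthogonal projection onto the range of $C_2$, which has rank at most $n$ and is determined before $\zeta$ is revealed. We claim that, except with conditional probability $O(K^{-2})$,

$$\|\Pi\zeta\|\le\rho/K,\qquad \|\zeta-\Pi\zeta\|\ge\tau:=\rho(1-2/K). \tag{3.7}$$

Indeed, $\|\zeta-\Pi\zeta\|^2$ is a quotient of $\chi^2$ variables with $D(1+O(K^{-3}))$ and $\nu(1+O(K^{-3}))$ degrees of freedom. By Chebyshev's inequality, both lie within a factor $1\pm1/(4K)$ of their means, except with probability $O(K^{-2})$. For large $K$, this and (3.5) give the second inequality. The quantity $\|\Pi\zeta\|^2$ has the same denominator and a numerator of mean at most $n$. The first inequality holds if this numerator is at most $K^2/2$, and Markov's inequality proves the claim.

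Let $B$ have first row $\tau z^\top$ and remaining rows $C_2$. Under (3.7), for $K\ge4$ and every $x$,

$$\begin{aligned}\|(C_2-\zeta z^\top)x\|&\ge\Big(\|C_2x-\Pi\zeta\,z^\top x\|^2+\tau^2(z^\top x)^2\Big)^{1/2}\\&\ge\|Bx\|-\frac\rho K|z^\top x|\ \ge\ \Big(1-\frac2K\Big)\|Bx\| .\end{aligned}$$

By (i) and (iii), the product multiplies $\Phi_r$ by at least $(1-2/K)^{n+1}\rho$. There are at most $K$ products, and $(1-2/K)^K\ge1/16$. A union bound finishes the proof. ∎

The following lemma connects the volume with Definition 2.2.

**Lemma 3.6.** *Let $\mu=\mu_s(\Lambda)>0$. Then $s<n$, and there is a constant $c_0$ such that every matrix $B$ with $n$ columns satisfies*

$$\max_{\lambda\in\Lambda}\|BA_\lambda B^\top\|\ge c_0\,\Phi_{n-s}(B)^{1/\mu}.$$

*Proof.* The pair $(0,0)$ is admissible, so $s<n$. Identify $\mathbb R^n$ with $\mathfrak m$ through the monomial basis, so that $x^\top A_\lambda y=\lambda(xy)$.

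Given an orthonormal basis $v_1,\dots,v_n$, form a bipartite graph on two copies of $\{1,\dots,n-s\}$. It has an edge $(l,l')$ whenever the weight $\max_\lambda|\lambda(v_lv_{l'})|$ is positive. Suppose a vertex cover consists of the sets $\mathcal I$ and $\mathcal I'$ on the two sides. Put

$$X_0=\operatorname{span}\{v_l: l\le n-s,\ l\notin\mathcal I\},\qquad Y_0=\operatorname{span}\{v_l: l\le n-s,\ l\notin\mathcal I'\}.$$

Then $\Lambda$ annihilates $X_0Y_0$. Since $R$ is commutative, $(X_0\cap Y_0,X_0+Y_0)$ is admissible. Both codimensions are at least $s$, and their sum is $2s+|\mathcal I|+|\mathcal I'|$. Hence $|\mathcal I|+|\mathcal I'|\ge2\mu$. By König's theorem, the graph has a matching with $2\mu$ edges.

Consider the maximum, over all sets of $2\mu$ disjoint pairs $(l,l')$, of the least weight in the set. This is a positive continuous function of the basis. By compactness of the orthogonal group, it is bounded below by some $c_0>0$.

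Now take for the $v_l$ the right singular vectors of $B$, and let $\Gamma$ be the left-hand side of the assertion. Testing with the left singular vectors gives $\Gamma\ge c_0\sigma_l\sigma_{l'}$ on each edge of a suitable matching. Every index occurs at most once on each side. Multiplication over the edges therefore yields $\Gamma^{2\mu}\ge c_0^{2\mu}\Phi_{n-s}(B)^2$. ∎

**Lemma 3.7.** *Let $Z_r\sim\mathcal W(n,r)$. As $r\to\infty$ and $\delta\to0$,*

$$\mathbb P\big(|r^{3/2}\operatorname{tr}(AZ_r^{-1})-x|\le\delta\big)\to0,$$

*uniformly in $x\in\mathbb R$ and in symmetric $A$ with Frobenius norm one.*

*Proof.* By compactness, it suffices to consider a convergent sequence of matrices $A_r$. The central limit theorem and the delta method show that $\sqrt r\operatorname{tr}\big(A_r(rZ_r^{-1}-\mathrm{id})\big)$ converges in law to $\mathcal N(0,2)$. The limiting distribution function is continuous, so the distribution functions converge uniformly. The assertion follows. ∎

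*Proof of Theorem 3.2.* Put $M=\lfloor\mu\ell_-(\varepsilon)\rfloor$ and $K=\lceil\mu\ell(\varepsilon)\rceil+s$, and draw $H_D$ according to (3.5). Fix the random seed of the algorithm. If necessary, we stop the algorithm at its budget or add dummy operations. It then makes exactly $M$ products and $s$ solves for every $W$.

By Lemmas 3.5 and 3.6, with probability $1-O(1/K)$ the final history determines a $\lambda\in\Lambda$ with

$$\Gamma:=\|C_*A_\lambda C_*^\top\|\ge c\rho^{M/\mu}\ge c\,\varepsilon\log^3(1/\varepsilon). \tag{3.8}$$

Condition on such a history. Choose $P$ with $n$ orthonormal columns whose range contains that of $C_*$. The matrix $\tilde A=P^\top C_*A_\lambda C_*^\top P$ has Frobenius norm at least $\Gamma$. By (3.3), Lemma 3.4 and (W2),

$$\lambda(\varphi)=x_0-\tfrac12\gamma^2\nu(1-\rho)^2\operatorname{tr}(\tilde AZ_r^{-1}),\qquad r=\nu-D+2s+n .$$

Here $Z_r\sim\mathcal W(n,r)$, whereas $x_0$ and the output of the algorithm are determined by the history.

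Both $r$ and $\nu$ are of order $K^4$. An error at most $\varepsilon$ thus implies an event of the form in Lemma 3.7 with

$$\delta\le\frac{c\,\varepsilon K^2}{\Gamma}\le\frac{c_1}{\log(1/\varepsilon)} .$$

The probability of success therefore tends to zero, uniformly in the algorithm and the seed. Since the probability of (3.6) tends to one, this remains true after conditioning on (3.6). Averaging over the seed, we find a matrix $H_D$ satisfying (3.6) for which the success probability is at most this conditional average. ∎

### 3.4. The lower bound for deterministic algorithms

Theorems 3.1 and 3.2 match whenever $\mu_s(\Lambda)=\mu_s(\bar\Lambda)$. For deterministic algorithms, the closure gives the correct constant for every request. The proof uses problems whose Hessian depends on the parameter, and so all evaluations are now counted.

**Theorem 3.8.** *Let $\mu=\mu_s(\bar\Lambda)>0$. For all small $\varepsilon$, no deterministic algorithm with at most $s$ solves and at most $\mu\,\ell_-(\varepsilon)$ evaluations computes the request $\Lambda$ with error at most $\varepsilon$ on all of $\mathcal K$.*

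*Proof.* Choose $M$ and $K$ as in the preceding proof, and run the algorithm on (3.2), (3.5). Every evaluation of order two in $q$ contains at least one inserted control direction. In Lemma 3.4 we treat it as a product with the coefficient vector of that direction. We again pad the run to $M$ products and $s$ solves.

With probability tending to one, three statements hold:

- the bounds (3.6);
- the estimate $\|W_*\|\le9\nu$, by (W3) and Lemma 3.4(a);
- the estimate (3.8) for some member $\bar\lambda=\lambda(g\,\cdot)$ of $\bar\Lambda$, by Lemmas 3.5 and 3.6 applied to $\bar\Lambda$.

Fix a matrix $W$ with these properties. There is a unit vector $e$ such that $y=C_*^\top W_*^{-1/2}e$ satisfies

$$|y^\top A_{\bar\lambda}y|=\|W_*^{-1/2}C_*A_{\bar\lambda}C_*^\top W_*^{-1/2}\|\ge\frac{\Gamma}{9\nu}. \tag{3.9}$$

Let $T_*$ be the tail of $T$, and put $b=T_*^\top W_*^{1/2}e$. From (3.4) and Lemma 3.4(b) we obtain

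$$b^\top W^{-1}b=1,\qquad C^\top W^{-1}b=y,\qquad b^\top v=0,\qquad b^\top W^{-1}r=0 \tag{3.10}$$

for all products $Wv$ and solves $W^{-1}r$ of the run. In particular, $bb^\top\preceq W$.

Put $\tau=\rho/(4K)$, and let $\omega(\theta)$ be the linear combination of the monomials of $R$ that represents $\tau g/(1-\tau g)$. We define a second problem by replacing $H_D$ in (3.2) with

$$\frac{W+\omega(\theta)bb^\top}{\nu(1-\rho)^2}.$$

The expression (3.2) remains affine in $t$. If $g=1$, the new matrix lies between $H_D$ and $H_D/(1-\tau)$, so its spectrum is in $[1,\kappa]$ by (3.6). If $g\ne1$, the reduced Hessian at $\theta=0$ is unchanged, and the additional derivatives have norm $O(\tau)$. In either case the second problem belongs to $\mathcal K$ for small $\varepsilon$.

The term added to $F$ is a quadratic form in $q$. By (3.10), it changes none of the answers received by the algorithm. The output is thus the same for both problems.

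On the other hand, $\omega/(1+\omega)=\tau g$ in $R$. The Sherman–Morrison formula and (3.10) show that $\varphi$ changes by

$$\tfrac12\gamma^2\nu(1-\rho)^2\,\tau g\,(y^\top f)^2 .$$

By (3.9) and (3.8), the two values of $\lambda(\varphi)$ differ by at least

$$c\,\Gamma/K\ge c_1\varepsilon\log^2(1/\varepsilon).$$

For small $\varepsilon$ this exceeds $2\varepsilon$, so the algorithm fails on one of the two problems. ∎

*Remark 3.9.* Suppose that pointwise control bounds are present and that strict complementarity holds with a locally constant active set, as in [9, Assumption 3.19]. The control is then fixed on the active set. Theorem 3.1 applies to the problem on the inactive set, provided that this problem satisfies Assumption 2.1. The lower bounds carry over as well, since the bounds $-1\le q\le1$ are inactive for our test problems when $\theta$ is small.

## 4. Examples

We now evaluate $N$ and $\mu_s$. In each example, the values stated are the same for the request and for its closure. They therefore describe deterministic and randomized algorithms alike.

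For lists of partial derivatives, the computation reduces to a graph problem. Let $\mathcal E$ be a set of monomials of $R$, and let $\Lambda_{\mathcal E}$ request the corresponding partial derivatives of $\varphi$. Form a graph on the nonconstant monomials by joining $g$ and $g'$ whenever $gg'\in\mathcal E$. Loops are allowed. A *half-integral cover* assigns weights in $\{0,\frac12,1\}$ to the vertices so that the two ends of each edge have total weight at least one.

**Lemma 4.1.** *$N(\Lambda_{\mathcal E})$ is the least size of a vertex cover of this graph, and $\mu_0(\Lambda_{\mathcal E})$ is the least weight of a half-integral cover.*

*Proof.* Fix a monomial order, and let $(X,Y)$ be admissible. Suppose $x\in X$ and $y\in Y$ have leading monomials $g$ and $g'$ with $gg'\in\mathcal E$. Then the coefficient of $gg'$ in $xy$ is nonzero, which contradicts admissibility. Hence we may replace $X$ and $Y$ by the spans of their leading monomials. This preserves dimensions, inclusion and admissibility.

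For such a pair, assign the weight $0$ to the monomials in $X$, the weight $\frac12$ to the other monomials in $Y$, and the weight $1$ to the rest. Admissibility is then precisely the covering condition. The total weight is $\frac12(\operatorname{cod}X+\operatorname{cod}Y)$, and $X=Y$ corresponds to integral weights. ∎

### 4.1. Example 1: all derivatives of a given order

Let $S_h=\binom{d+h-1}{h}$ be the number of monomials of degree $h$ in $p$.

**Proposition 4.2.**

(a) *For all partial derivatives of $j$ of order $k$,*

$$N=\sum_{1\le h\le k/2}S_h,\qquad \mu_0=\begin{cases}N,&k\text{ odd},\\ N-\frac12S_{k/2},&k\text{ even}.\end{cases}$$

(b) *For all partial derivatives of order $k$ of $i_1,\dots,i_m$, $m\ge1$,*

$$N=\mu_0=\sum_{h=1}^k\min\{S_h,\ mS_{k-h}\}.$$

*In both cases $\mu_s=\max\{\mu_0-s,(N-s)/2,0\}$, and the closure has the same values.*

*Proof.* In case (a) we may take $m=0$. Apart from isolated vertices, the graph is a disjoint union of complete bipartite graphs with sides $S_h$ and $S_{k-h}$, $1\le h<k/2$. For even $k$ there is also a complete graph with loops on $S_{k/2}$ vertices. Lemma 4.1 gives the stated values.

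Let $X$ and $Y$ be spanned by the monomials of degree at least $\lfloor k/2\rfloor+1$ and $\lceil k/2\rceil$, respectively. These are ideals with $XY=0$, $\operatorname{cod}X=N$ and $\operatorname{cod}X+\operatorname{cod}Y=2\mu_0$. They attain the lower bound of Lemma 2.3(c) for every $s$, also for the closure.

In case (b), the nontrivial components are complete bipartite graphs with sides $S_h$ and $mS_{k-h}$, $1\le h\le k$. Lemma 4.1 again gives the stated values. Since $S_h$ is nondecreasing, there is an $h_0$ with $\lfloor k/2\rfloor\le h_0\le k$ such that $S_h\le mS_{k-h}$ holds exactly for $h\le h_0$.

Let $X$ be spanned by the monomials without $t$ of degree greater than $h_0$, together with the monomials containing $t$ whose degree in $p$ is at least $k-h_0$. Because $2h_0+1\ge k$, this is an ideal with $X^2=0$. Its codimension is the stated sum. The remaining claims follow from Lemma 2.3(c). ∎

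This proves Table 1.1. For the Hessian of one quantity of interest we obtain $\mu_s=(d+1-s)_+$. Every solve omitted from the method of [9] must thus be replaced, in the worst case and to leading order, by as many products as a complete CG run. For the Hessian of $j$ we obtain $\mu_s=(d-s)_+/2$.

### 4.2. Example 2: a single number

One might expect a single scalar, such as the trace of the Hessian, to be cheaper than the complete tensor. Let $m=1$, and let $R_0\subset R$ be the subalgebra of polynomials in $p$. Let $\mathcal D$ be a nonzero linear functional on $R_0$, that is, a differential operator of order at most $k$ evaluated at the reference parameter. Denote by $r(\mathcal D)$ the rank of the bilinear form $(g,g')\mapsto\mathcal D(gg')$ on $R_0$.

**Proposition 4.3.** *For the request consisting of the single number $\mathcal Di$, and for its closure,*

$$N=\mu_0=r(\mathcal D)-1,\qquad \mu_s=(N-s)_+ .$$

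*Proof.* The request is $\lambda(g_0+tg_1)=\mathcal D(g_1)$. The form $\lambda(gg')$ has rank $2r(\mathcal D)$ on $R=R_0\oplus tR_0$, and hence rank at least $2r(\mathcal D)-2$ on the hyperplane $\mathfrak m$. For an admissible pair, $\operatorname{cod}X+\operatorname{cod}Y$ is at least this rank. Thus $\mu_0\ge r(\mathcal D)-1$.

The kernel $\mathfrak a$ of the form on $R_0$ is a proper ideal of $R_0$, so it lies in $\mathfrak m$. The ideal $X=\mathfrak a+tR_0$ satisfies $\lambda(X^2)=0$ and $\operatorname{cod}X=r(\mathcal D)-1$. Lemma 2.3(c) completes the proof. ∎

For a second derivative in one direction, $r(\mathcal D)=3$. The two solves used in [9] for a directional Taylor expansion are therefore necessary. For the Laplacian, $r(\mathcal D)=d+2$. At high accuracy, the trace of the Hessian of $i$ is thus as expensive as the whole Hessian.

### 4.3. Example 3: selected entries of the Hessian

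Let a graph on $\{1,\dots,d\}$ be given, and request $\partial_l\partial_{l'}j$ for its edges $\{l,l'\}$. Passing to the closure adds no edges in Lemma 4.1. Hence $N$ is the vertex cover number of the graph, and $\mu_0$ is its half-integral cover number. Determining the least number of exact solves is consequently NP-hard, whereas $\mu_0$ is the value of the linear programming relaxation [19].

For all off-diagonal entries and $d\ge2$, we obtain $N=d-1$ and $\mu_0=d/2$. In this case, solving all $d$ systems to accuracy $\sqrt\varepsilon$ is optimal to leading order. For $d\ge3$ it is cheaper than solving a smallest sufficient set of systems to full accuracy.

## 5. Conclusion

For smooth problems with a reduced Hessian of bounded condition number, we have determined the worst-case trade-off between exact solves and further evaluations in sensitivity analysis of any fixed order, up to $O(\log\log(1/\varepsilon))$ evaluations. The numbers of linear-quadratic problems given by Griesse and Vexler cannot be reduced. When these problems are solved iteratively, the work for the Hessian of the cost functional can be halved, and no more. For the gradient and the Hessian of a quantity of interest, their dual approach with CG is already optimal to leading order, also among randomized algorithms.

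One case is left open. If the request is not closed and $s>0$, our bound for randomized algorithms involves $\mu_s(\Lambda)$ rather than $\mu_s(\bar\Lambda)$. We do not know whether these numbers can differ.
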